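# A SHORT PROOF OF ERMAKOV'S THEOREM ON SIGNAL DETECTION IN HETEROSCEDASTIC GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

*We give a short self-contained proof of Ermakov's theorem on asymptotically minimax detection of a signal from an ellipsoid with a small ball removed. As in the original argument, the axes of the ellipsoid form an orthonormal basis, the noise intensity is bounded away from zero and infinity, and the noise covariance matrix decays off the diagonal. The semiaxes need only decrease to zero, and the basis need not be uniformly bounded. Bibliography: 9 titles.*

## 1. Introduction and main results

Let a signal $S\in L_2(0,1)$ be observed through the process

$$dY(t)=S(t)\,dt+\epsilon q(t)\,dw(t),\qquad t\in(0,1),\quad \epsilon>0,$$

where $w$ is a Wiener process and $q$ is a known function. Fix an orthonormal basis $\{\phi_j\}_1^\infty$ of $L_2(0,1)$ and write $s_j=(S,\phi_j)$. The hypothesis $S=0$ is tested against

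$$S\in V_\epsilon=\Big\{S:\ \|S\|^2>\rho_\epsilon,\ \ \sum_j a_js_j^2\le P_0\Big\},$$

where $P_0>0$ is fixed and $0<\rho_\epsilon\to0$. All limits are taken as $\epsilon\to0$.

For $q=1$, the sharp asymptotics of the minimax error was found by Ermakov [2]. His method parallels that of Pinsker [8] in estimation; an exposition is given in [6, Sec. 2]. For independent coordinates with unequal variances, see [5] for sharp asymptotics and [7] for nonasymptotic rates. When $q$ is not constant, the coordinates $\int\phi_j\,dY$ are correlated. This case was treated in [4, Theorem 1], and we know of no other proof. The argument there evaluates sums over as many as six indices, and it refers to [3] for the concentration of the prior and for asymptotic normality. Our aim is to prove this theorem without those calculations.

For a test $M$, let $\alpha(M)$ be its level, let $\beta(M,S)$ be its probability of missing the signal $S$, and put $\beta(M)=\sup_{S\in V_\epsilon}\beta(M,S)$. A family $K_\epsilon$ is *asymptotically minimax* if $\beta(M_\epsilon)\ge\beta(K_\epsilon)-o(1)$ whenever $\alpha(M_\epsilon)\le\alpha(K_\epsilon)$. We write $\Phi$ for the standard normal distribution function and $c,C$ for positive constants independent of $\epsilon$.

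Put $r_{jl}=(q^2\phi_j,\phi_l)$ and $b_j=\|q^2\phi_j\|^2$. Three conditions will be used.

**(C1)** $0<a_1\le a_2\le\cdots$ and $a_j\to\infty$.

**(C2)** $c\le q(t)\le C$ for all $t$. In particular, the $b_j$ are bounded away from zero and infinity.

**(C3)** $\sup_j\sum_l|j-l|^{2\tau}r_{jl}^2<\infty$ for some $\tau>1/2$.

Following [4], take weights $\kappa_j=(\lambda_1-\lambda_2a_j)_+^{1/2}$ satisfying

$$\sum_j\kappa_j^2b_j=\rho_\epsilon,\qquad \sum_ja_j\kappa_j^2b_j=P_0. \tag{1}$$

A solution exists for small $\epsilon$, because the average of the $a_j$ with weights $(z-a_j)_+b_j$ moves continuously from $a_1$ to $\infty$ as $z$ runs over $(a_1,\infty)$. Every solution has $\lambda_1,\lambda_2>0$, so only finitely many $\kappa_j$ are nonzero. Define

$$A_\epsilon=\epsilon^{-4}\sum_j\kappa_j^4b_j,\qquad T_\epsilon=\sum_j\kappa_j^2\bigg(\epsilon^{-2}\Big(\int_0^1\phi_j\,dY\Big)^2-r_{jj}\bigg).$$

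Let $K_\epsilon$ be the test that rejects when $\epsilon^{-2}T_\epsilon>(2A_\epsilon)^{1/2}x_\epsilon$.

**Theorem 1.** *Let $\{\phi_j\}$ be an orthonormal basis and let* (C1)–(C3) *hold. Then, for any thresholds $x_\epsilon$,*

$$\alpha(K_\epsilon)=1-\Phi(x_\epsilon)+o(1). \tag{2}$$

*If $0<C_1<\alpha(K_\epsilon)<C_2<1$, then the family $K_\epsilon$ is asymptotically minimax, even among families with $\alpha(M_\epsilon)\le\alpha(K_\epsilon)+o(1)$, and*

$$\beta(K_\epsilon)=\Phi\big(x_\epsilon-(A_\epsilon/2)^{1/2}\big)+o(1). \tag{3}$$

*If, in addition, $A_\epsilon$ is bounded, then $\beta(K_\epsilon)=\Phi\big(x_\epsilon-(A_\epsilon/2)^{1/2}\big)(1+o(1))$.*

By (2), a prescribed level $\alpha_\epsilon\in(C_1,C_2)$ is attained asymptotically by taking $x_\epsilon=\Phi^{-1}(1-\alpha_\epsilon)$.

**Remark 1.** Conditions (C1)–(C3) follow from conditions (A1), (A5) and the second inequality in (A6) of [4]. We do not need the polynomial growth in (A1), conditions (A2)–(A4), or the first inequality in (A6). The further Theorems 2 and 3 of [4] are not considered here.

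**Remark 2.** We have made two conventions of [4] explicit. First, $\rho_\epsilon$ bounds the *squared* norm of the signal, as (1) requires. Second, the system $\{\phi_j\}$ is complete. This is used in [4] through Parseval's identity, and it cannot be omitted.

Indeed, take $\phi_j=\sqrt2\sin4\pi jt$ and $a_j=j^2$, and let $q=1$ on $(0,1/2)$ and $q=2$ on $[1/2,1)$. Then (A1)–(A6) of [4] hold, but $r_{jl}=\frac52\delta_{jl}$ and $b_j=\frac{17}2$. The null limit of $\epsilon^{-2}T_\epsilon/(2A_\epsilon)^{1/2}$ is therefore $N(0,25/34)$, and (2) fails.

**Remark 3.** The overall scheme is that of [2, 4]: a Gaussian prior for the lower bound, and a three-term decomposition of $T_\epsilon$ for the upper bound. Three changes make the proof short.

* The prior of [4] applies diagonal weights to white noise and then multiplies by $q^2$. We reverse the order. The resulting signal has finitely many nonzero coordinates, and their variances are known exactly.
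* A single commutator bound replaces the multiple sums. Bounds of this type are familiar from Szegő limit theorems; see [9, 1].
* We tilt the weights explicitly and show only that the prior lies within $o(\epsilon)$ of $V_\epsilon$. There is then no need to study how the solution of (1) depends on $\rho_\epsilon$ and $P_0$.

## 2. Proof of Theorem 1

Let $Q$ be the operator of multiplication by $q$, and let $R=Q^2$. By (C2), both are bounded and have bounded inverses. The observation is $Y=S+\epsilon Q\xi$, where $\xi$ is white noise, $(f,\xi)=\int f\,dw$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We usually omit the index $\epsilon$.

If $B$ is a symmetric operator of finite rank with eigenvalues $\mu_i$, then $(B\xi,\xi)=\sum\mu_i\xi_i^2$ with independent standard normal $\xi_i$. This form has mean $\operatorname{tr}B$ and variance $2\|B\|_{HS}^2$. Since $\sum|\mu_i|^3\le\|B\|\,\|B\|_{HS}^2$, Lyapunov's central limit theorem gives

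$$\frac{(B\xi,\xi)-\operatorname{tr}B}{\sqrt2\,\|B\|_{HS}}\Rightarrow N(0,1)\qquad\text{if}\quad\|B\|=o(\|B\|_{HS}). \tag{4}$$

The distribution functions converge uniformly, because $\Phi$ is continuous.

Call a family of finitely supported sequences $d_1\ge d_2\ge\cdots\ge0$, indexed by $\epsilon$, *flat* if $d_1>0$ and $d_j/d_1\to1$ for every fixed $j$. Put $\sigma^2(d)=\sum d_j^4b_j$. For a flat family, $\liminf\sigma^2(d)/d_1^4\ge cn$ for every $n$, and hence

$$d_1^2=o(\sigma(d)). \tag{5}$$

Write $\sigma=\sigma(\kappa)=\epsilon^2A_\epsilon^{1/2}$. By (1),

$$0<\sigma^2=\sum_j(\lambda_1-\lambda_2a_j)\kappa_j^2b_j=\lambda_1\rho-\lambda_2P_0. \tag{6}$$

Thus $\lambda_2/\lambda_1<\rho/P_0\to0$, so the family $\kappa$ is flat.

**Lemma 1.** *Let $d$ be flat, let $D\phi_j=d_j\phi_j$, and let $X$ be either $QD$ or $Q^{-1}DR$. Then*

$$\|XX^*\|=o(\sigma(d)),\qquad \|XX^*\|_{HS}=\sigma(d)(1+o(1)).$$

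*Proof.* The first claim follows from $\|X\|\le Cd_1$ and (5).

The commutator $\Gamma=RD-DR$ has entries $(\Gamma\phi_j,\phi_l)=(d_j-d_l)r_{jl}$. For $j<l$, we have $(d_j-d_l)^2\le d_1\sum_{j\le n<l}(d_n-d_{n+1})$. By (C3), uniformly in $n$,

$$\sum_{j\le n}\sum_{l>n}r_{jl}^2\le C\sum_{j\le n}(n+1-j)^{-2\tau}\le C.$$

Since the basis is complete, it follows that

$$\|\Gamma\|_{HS}^2=2\sum_{j<l}(d_j-d_l)^2r_{jl}^2\le2d_1\sum_n(d_n-d_{n+1})\sum_{j\le n}\sum_{l>n}r_{jl}^2\le Cd_1^2.$$

In the two cases, $X^*X$ equals, respectively,

$$DRD=D^2R+D\Gamma,\qquad RDR^{-1}DR=D^2R+\Gamma R^{-1}DR.$$

Each of the two terms containing $\Gamma$ has Hilbert–Schmidt norm at most $Cd_1^2$, while $\|D^2R\|_{HS}=\|RD^2\|_{HS}=\sigma(d)$. The second claim now follows from (5) and $\|XX^*\|_{HS}=\|X^*X\|_{HS}$. □

**The level.** Let $\Lambda\phi_j=\kappa_j^2\phi_j$ and $B_0=Q\Lambda Q$. Substituting $Y=S+\epsilon Q\xi$, we obtain

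$$\frac{\epsilon^{-2}T_\epsilon}{(2A_\epsilon)^{1/2}}=\frac{(\Lambda S,S)}{\sqrt2\,\epsilon^2\sigma}+\frac{\sqrt2\,(Q\Lambda S,\xi)}{\epsilon\sigma}+\frac{(B_0\xi,\xi)-\operatorname{tr}B_0}{\sqrt2\,\sigma}=J_1+J_2+J_3. \tag{7}$$

The term $J_3$ does not depend on $S$. By (4) and Lemma 1 with $X=Q\Lambda^{1/2}$, we have $J_3\Rightarrow N(0,1)$. Taking $S=0$ gives (2).

From now on, $C_1<\alpha(K_\epsilon)<C_2$, so $x_\epsilon$ is bounded by (2). Passing to subsequences, we may suppose that $x_\epsilon\to x\in\mathbb R$ and $A_\epsilon\to A\in[0,\infty]$. It suffices to prove

$$\liminf\beta(M_\epsilon)\ge\Phi\big(x-(A/2)^{1/2}\big)\quad\text{whenever}\quad\limsup\alpha(M_\epsilon)\le1-\Phi(x), \tag{8}$$

$$\limsup\beta(K_\epsilon)\le\Phi\big(x-(A/2)^{1/2}\big). \tag{9}$$

Indeed, these inequalities give minimaxity and, with $M_\epsilon=K_\epsilon$, relation (3). If $A_\epsilon$ is bounded, the main term of (3) is bounded away from zero, which gives the last assertion of the theorem.

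**The lower bound.** Inequality (8) is trivial for $A=\infty$, so let $A<\infty$. Put $u_j=1-a_j\rho/P_0$. These numbers are less than 1, do not increase in $j$, and tend to 1 for fixed $j$. By (1),

$$\sum_ju_j\kappa_j^2b_j=0. \tag{10}$$

Fix $\delta\in(0,1)$ and define $d_j\ge0$ by

$$d_j^2=\frac{\gamma\kappa_j^2}{1-\delta u_j},\qquad\text{with $\gamma>0$ chosen so that}\quad\sum_jd_j^2b_j=\rho.$$

The family $d$ is flat. The inequality $(1-\delta u_j)^{-1}\ge1+\delta u_j$, together with (1) and (10), shows that $\gamma\le1$. Consequently,

$$\sigma(d)\le\frac{\sigma}{1-\delta}=\frac{\epsilon^2A_\epsilon^{1/2}}{1-\delta}. \tag{11}$$

Our prior is the law of $\eta=DR\zeta$, where $D\phi_j=d_j\phi_j$ and $\zeta$ is a white noise independent of $\xi$. The coordinates of $\eta$ are $\eta_j=d_j(q^2\phi_j,\zeta)$.

**Lemma 2.** *If $A<\infty$, then $\epsilon^{-1}\operatorname{dist}(\eta,V_\epsilon)\to0$ in probability.*

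*Proof.* For real $h_j$, the sum $\sum h_j\eta_j^2$ is the quadratic form in $\zeta$ of the operator $R\operatorname{diag}(h_jd_j^2)R$. Hence

$$E\sum_jh_j\eta_j^2=\sum_jh_jd_j^2b_j,\qquad\operatorname{Var}\sum_jh_j\eta_j^2\le2\|R\|^4\sum_jh_j^2d_j^4\le Cd_1^2\sum_jh_j^2d_j^2b_j. \tag{12}$$

First take $h_j=u_j$. Relation (10) says that $\sum u_j(1-\delta u_j)d_j^2b_j=0$, so

$$G:=E\sum_ju_j\eta_j^2=\delta\sum_ju_j^2d_j^2b_j.$$

Flatness and $u_j\to1$ give $G/d_1^2\to\infty$. By (12) and Chebyshev's inequality,

$$P\Big(\sum_ju_j\eta_j^2\le0\Big)\le\frac{Cd_1^2}{\delta G}\to0.$$

Outside this event, $\rho\sum a_j\eta_j^2<P_0\|\eta\|^2$. Then $r\eta/\|\eta\|\in V_\epsilon$ for all $r>\rho^{1/2}$ sufficiently close to $\rho^{1/2}$, and therefore

$$\operatorname{dist}(\eta,V_\epsilon)\le\big|\|\eta\|-\rho^{1/2}\big|\le\rho^{-1/2}\big|\|\eta\|^2-\rho\big|.$$

By (12) with $h_j=1$, the second moment of the right-hand side is at most $Cd_1^2$. This is $o(\epsilon^2)$ by (5) and (11). □

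Observing $Y$ is equivalent to observing $Z=\epsilon^{-1}Q^{-1}Y=\epsilon^{-1}Q^{-1}S+\xi$. The total variation distance between the laws of $Z$ under two signals $S$ and $S'$ is

$$2\Phi\big(\|Q^{-1}(S-S')\|/(2\epsilon)\big)-1\le C\|S-S'\|/\epsilon.$$

Thus $\beta(M_\epsilon,S)\le\beta(M_\epsilon)+\min\{1,\,C\epsilon^{-1}\operatorname{dist}(S,V_\epsilon)\}$ for every $S$, and Lemma 2 yields

$$\beta(M_\epsilon)\ge E\beta(M_\epsilon,\eta)-o(1). \tag{13}$$

The expectation in (13) is the type II error of $M_\epsilon$ against the simple alternative $P_\eta$ under which $S=\eta$ is random. Under $P_\eta$, the process $Z$ is centered Gaussian with covariance $I+B$, where $B=\epsilon^{-2}XX^*$ and $X=Q^{-1}DR$. Let $\mu_i\ge0$ be the eigenvalues of the finite-rank operator $B$, and put $v=\|B\|_{HS}$. By Lemma 1 and (11),

$$\limsup v\le\frac{A^{1/2}}{1-\delta},\qquad\max_i\mu_i=o(v)=o(1). \tag{14}$$

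The coordinates $z_i$ of $Z$ in an orthonormal eigenbasis of $B$ are independent. They are $N(0,1)$ under the hypothesis and $N(0,1+\mu_i)$ under $P_\eta$. So the likelihood ratio is an increasing function of

$$L=\frac1{\sqrt2\,v}\sum_i\frac{\mu_i}{1+\mu_i}(z_i^2-1).$$

Under the hypothesis, $L\Rightarrow N(0,1)$ by (4) and (14). Under $P_\eta$, write $z_i=(1+\mu_i)^{1/2}g_i$ with independent standard normal $g_i$. Then

$$L=\frac1{\sqrt2\,v}\sum_i\mu_i(g_i^2-1)+\frac1{\sqrt2\,v}\sum_i\frac{\mu_i^2}{1+\mu_i},$$

and the same two relations give $L-v/\sqrt2\Rightarrow N(0,1)$.

Fix $x'<x$. For small $\epsilon$, the level of the test $\{L>x'\}$ exceeds $\alpha(M_\epsilon)$. By the Neyman–Pearson lemma,

$$E\beta(M_\epsilon,\eta)\ge P_\eta(L\le x')=\Phi(x'-v/\sqrt2)+o(1).$$

Combining this with (13) and (14), and then letting $x'\uparrow x$ and $\delta\downarrow0$, we obtain (8).

**The upper bound.** Let $S\in V_\epsilon$. By (6),

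$$(\Lambda S,S)\ge\sum_j(\lambda_1-\lambda_2a_j)s_j^2\ge\lambda_1\rho-\lambda_2P_0=\sigma^2.$$

Hence $J_1\ge(A_\epsilon/2)^{1/2}$ in (7). Moreover,

$$EJ_2^2=\frac{2\|Q\Lambda S\|^2}{\epsilon^2\sigma^2}\le\frac{C\kappa_1^2}{\sigma}J_1.$$

For fixed $\delta\in(0,1)$, Chebyshev's inequality and (5) give, uniformly in $S$,

$$P\big(J_2<-\delta(1+J_1)\big)\le\frac{C\kappa_1^2}{\delta^2\sigma}=o(1).$$

Outside this event, acceptance by $K_\epsilon$ implies $J_3\le x_\epsilon+\delta-(1-\delta)J_1$. Since $J_3\Rightarrow N(0,1)$ and $J_3$ does not depend on $S$,

$$\beta(K_\epsilon)\le\Phi\big(x_\epsilon+\delta-(1-\delta)(A_\epsilon/2)^{1/2}\big)+o(1).$$

Letting $\epsilon\to0$ and then $\delta\downarrow0$ proves (9), and with it Theorem 1. □
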